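# On reducing the effect of a misspecified error density in deconvolution over a known density class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister (2004) showed that a linear deconvolution estimator which is uniformly consistent on a class $\mathcal F$ under an assumed error density $\tilde g$ has limiting maximal MISE at least $d_{\mathcal F}(g,\tilde g)$ under the true error density $g$. This quantity is often infinite. For known $\mathcal F$ we construct a nonlinear correction which does not depend on $g$ and never increases the loss. It replaces $d_{\mathcal F}$ by a finite, symmetric upper bound $\Delta_{\mathcal F}\le d_{\mathcal F}$, valid for all $g$ at once. This bound is the exact limit, and the smallest limit of any estimator uniformly consistent under $\tilde g$, in three cases: when one error law is a convolution factor of the other and $\mathcal F$ is closed under convolution with probability measures; for regular pairs of errors and Fourier envelope classes of large scale; and for every $g$ and small Sobolev balls on the circle. For Sobolev balls on the line it is optimal for every $g$ up to a factor tending to one with vanishing noise level.

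## 1 Introduction

In density deconvolution one observes
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all $X_j,\varepsilon_j$ are independent, the $X_j$ have density $f$ and the $\varepsilon_j$ have density $g$. The target $f$ belongs to a class $\mathcal F\subset L_2(\mathbb R)$, and accuracy is measured by the mean integrated squared error (MISE). For known $g$, estimators and optimal rates go back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991).

Most work on unknown $g$ restores identifiability. Neumann (1997) and Johannes (2009) use an additional sample of errors, while Butucea and Matias (2005) and Meister (2006) bound the Fourier transform of $f$ from below. Delaigle and Van Keilegom (2021) give a survey.

Without such information one has to work with a guess $\tilde g$. Write $\psi_y$ for the Fourier transform of $y$. Theorem 1 of Meister (2004) concerns the linear estimators (2.1) below, with $\psi_{\tilde g}$ free of zeros and under the consistency condition (2.2). It states that their maximal MISE has no accumulation point below
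$$d_{\mathcal F}(g,\tilde g)=\frac1{2\pi}\sup_{f\in\mathcal F}\int|\psi_f(t)|^2\Big|\frac{\psi_g(t)}{\psi_{\tilde g}(t)}-1\Big|^2dt,\tag{1.1}$$
and tends to this value if $|L_n|\le1$. On a Sobolev ball, (1.1) is infinite as soon as a normal error variance is overstated. Later, Comte, Rozenholc and Taupin (2006) examined misspecification by simulation, and Delaigle (2008) showed that kernel estimators become robust when the error variance tends to zero with $n$. We know of no published result that improves on (1.1) for all $g$ simultaneously.

Here we admit arbitrary estimators. For known $\mathcal F$ we construct a single estimator whose loss never exceeds that of the linear one, and whose limiting maximal MISE is at most a finite quantity $\Delta_{\mathcal F}(g,\tilde g)$ for every $g$. When both transforms are nonzero almost everywhere,
$$\Delta_{\mathcal F}(g,\tilde g)\le\min\{d_{\mathcal F}(g,\tilde g),\,d_{\mathcal F}(\tilde g,g)\}.$$
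In the cases of theorem 2(a)–(c), $\Delta_{\mathcal F}$ is the exact limit, and no estimator that is uniformly consistent under $\tilde g$ does better, even one designed for the particular $g$. These cases include all pairs of normal errors for Sobolev balls on the line, and all $g$ for small Sobolev balls on the circle. In general we obtain only an upper and a lower bound. We also prove that no estimator can attain the lower bound for all $g$ in general.

Several ingredients are borrowed. The quadratically convex hull comes from Donoho, Liu and MacGibbon (1990). The lower bound is the usual two-point argument, as in Donoho and Liu (1991). Duality with two quadratic constraints is standard in optimal recovery (Melkman and Micchelli (1979)). Filters of the shape (4.2) occur in optimal recovery with a perturbation of known size (Magaril-Il'yaev and Osipenko (2003); see also Osipenko (2024)). Tuning by a known norm bound is an idea of Ivanov (1962), and a truncated relative error similar to $\chi$ below appears in Neumann (1997).

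Section 2 contains the estimator and the main theorems. Section 3 describes the distance $\Delta_{\mathcal F}$. Section 4 gives explicit forms of the estimator, examples and two impossibility results. Practical conclusions follow in section 5, and the proofs are collected in section 6.

## 2 Asymptotic behaviour

We put $\psi_y(t)=\int e^{itx}y(x)\,dx$ and $d\mu=dt/(2\pi)$. The norm $\|\cdot\|$ is that of $L_2(dx)$ for functions of $x$ and of $L_2(\mu)$ for functions of $t$, so that $\|y\|=\|\psi_y\|$. Throughout, $\mathcal F$ is a nonempty class of square integrable densities and $\psi_{\tilde g}\neq0$ almost everywhere. The true error density $g$ is arbitrary, and $\rho=\psi_g/\psi_{\tilde g}$. The maximal MISE of an estimator $T_n$ is
$$R_n(T_n,g)=\sup_{f\in\mathcal F}E_{f,g}\|T_n-f\|^2 .$$
A sequence $(T_n)$ is called *consistent* if $R_n(T_n,\tilde g)\to0$. For measurable $\phi\ge0$ let
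$$N(\phi)=\sup_{f\in\mathcal F}\int\phi\,|\psi_f|^2d\mu .$$
Thus $d_{\mathcal F}(g,\tilde g)=N(|\rho-1|^2)$.

The linear estimator $\hat f_n$ has the Fourier transform
$$U_n(t)=\frac{L_n(t)}{\psi_{\tilde g}(t)}\cdot\frac1n\sum_{j=1}^ne^{itY_j},\tag{2.1}$$
where $L_n$ is deterministic and $L_n/\psi_{\tilde g}\in L_2$. Conditions (2.4) and (2.6) of Meister (2004) read
$$B_n:=N(|1-L_n|^2)\to0,\qquad V_n:=n^{-1}\|L_n/\psi_{\tilde g}\|^2\to0.\tag{2.2}$$
They can be met whenever $N(1_{\{|t|>\tau\}})\to0$ as $\tau\to\infty$: take for $L_n$ the indicator of $\{|t|\le n^{1/4},\ |\psi_{\tilde g}(t)|\ge n^{-1/4}\}$.

Our correction uses $\mathcal F$ only through the set
$$\mathcal K=\Big\{a\ge0:\ \int\phi\,a\,d\mu\le N(\phi)\text{ for all measurable }\phi\ge0\Big\}.$$
This set contains $|\psi_f|^2$ for all $f\in\mathcal F$. It is convex, it is solid ($0\le a'\le a\in\mathcal K$ implies $a'\in\mathcal K$), and by Fatou's lemma it is closed under almost everywhere limits.

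For $u\in L_2$ consider the problem
$$\text{minimize }\|u-mu\|\quad\text{over measurable }m:\mathbb R\to[0,1]\text{ with }m|u|^2\in\mathcal K.\tag{2.3}$$
The constraint involves $m|u|^2$, whereas an orthogonal projection would involve $m^2|u|^2$. This difference produces the weight $m_u$ in the next inequality.

**Lemma 1** *Problem (2.3) has a solution $m_u$, which is unique almost everywhere if we put $m_u=1$ on $\{u=0\}$. The map $u\mapsto m_uu$ is continuous on $L_2$. For all $\theta\in L_2$ with $|\theta|^2\in\mathcal K$,*
$$\|m_uu-\theta\|^2\le\int m_u\,|u-\theta|^2\,d\mu.\tag{2.4}$$

The corrected estimator $\hat f_n^*$ is defined by
$$\psi_{\hat f_n^*}=m_{U_n}U_n.\tag{2.5}$$
It is measurable by lemma 1 and does not involve $g$.

Call $(p,q)\in L_2\times L_2$ *admissible* for $(g,\tilde g)$ if $|p|^2,|q|^2\in\mathcal K$ and $p\psi_g=q\psi_{\tilde g}$ almost everywhere. Define
$$\begin{aligned}\Delta_{\mathcal F}(g,\tilde g)&=\sup\{\|p-q\|^2:\ (p,q)\text{ admissible}\},\\ D_{\mathcal F}(g,\tilde g)&=\sup\{\|f-\tilde f\|^2:\ f,\tilde f\in\mathcal F,\ f*g=\tilde f*\tilde g\},\end{aligned}$$
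with $\sup\emptyset=0$. Clearly $D_{\mathcal F}\le\Delta_{\mathcal F}$. Sampling error is handled by the following stability property.

**Lemma 2** *If $p,q\in L_2$ and $|p|^2,|q|^2\in\mathcal K$, then*
$$\|q-p\|\le\Delta_{\mathcal F}(g,\tilde g)^{1/2}+\|q-\rho p\|.$$

**Theorem 1** *Let $\hat f_n^*$ be defined by (2.5).*

*(a) For every sample and every $f\in\mathcal F$ we have $\|\hat f_n^*-f\|\le\|\hat f_n-f\|$.*

*(b) For every $n$ and every error density $g$,*
$$R_n(\hat f_n^*,g)^{1/2}\le\Delta_{\mathcal F}(g,\tilde g)^{1/2}+2B_n^{1/2}+V_n^{1/2}.$$

*(c) Every estimator $T_n$ satisfies $R_n(T_n,g)^{1/2}+R_n(T_n,\tilde g)^{1/2}\ge D_{\mathcal F}(g,\tilde g)^{1/2}$.*

*(d) Under (2.2), the sequence $(\hat f_n^*)$ is consistent, and for every $g$ with $D_{\mathcal F}(g,\tilde g)=\Delta_{\mathcal F}(g,\tilde g)$,*
$$\lim_{n\to\infty}R_n(\hat f^*_n,g)=\Delta_{\mathcal F}(g,\tilde g)=\min_{(T_n)\text{ consistent}}\ \liminf_{n\to\infty}R_n(T_n,g).$$

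The remainder in (b) does not depend on $g$. We require neither $|L_n|\le1$ nor a local lower bound on $|\psi_{\tilde g}|$. Meister also allows a function $\xi$ that is not a characteristic function in place of $\psi_{\tilde g}$. The proofs of (a) and (b) apply unchanged to any measurable $\xi$ that is nonzero almost everywhere.

It remains to find out when $D_{\mathcal F}=\Delta_{\mathcal F}$. For $s,C,b>0$ consider the Sobolev and envelope classes
$$\begin{aligned}\mathcal W(s,C)&=\Big\{f\text{ density}:\int|t|^{2s}|\psi_f|^2d\mu\le C\Big\},\\ \mathcal E(s,b)&=\{f\text{ density}:|\psi_f(t)|\le(1+b|t|)^{-s}\text{ for all }t\}.\end{aligned}$$
Both are closed under convolution with probability measures. Put
$$M_1=\frac1{\max(1,|\rho|)},\qquad M_2=\rho M_1,\qquad\chi=|M_1-M_2|^2=\frac{|\psi_g-\psi_{\tilde g}|^2}{\max(|\psi_g|,|\psi_{\tilde g}|)^2}.$$
The pair $(g,\tilde g)$ is called *regular* if $\psi_{\tilde g}$ has no zeros and the distributional derivatives $M_1'',M_2''$ are measures whose total variation on unit intervals is uniformly bounded. Section 4 shows that any two normal, Laplace or Cauchy densities form a regular pair.

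Lemmas 1 and 2 and theorem 1 also hold, with the same proofs, for observations modulo $2\pi$. In that model $t$ runs through $\mathbb Z$, and $2\pi\mu$ is counting measure.

**Theorem 2** *(a) Let $\mathcal F$ be closed under convolution with probability measures. If $g=\tilde g*\nu$ or $\tilde g=g*\nu$ for a probability measure $\nu$, then*
$$D_{\mathcal F}(g,\tilde g)=\Delta_{\mathcal F}(g,\tilde g)=\sup_{f\in\mathcal F}\|f-f*\nu\|^2 .$$

*(b) Let $(g,\tilde g)$ be regular and $s>1$. There is $b_0=b_0(s,g,\tilde g)$ such that for $\mathcal F=\mathcal E(s,b)$ with $b\ge b_0$,*
$$D_{\mathcal F}(g,\tilde g)=\Delta_{\mathcal F}(g,\tilde g)=\int(1+b|t|)^{-2s}\chi(t)\,d\mu(t).$$

*(c) On the circle, let $\mathcal F$ consist of all densities with $\sum_t|t|^{2s}|\psi_f(t)|^2\le C$, where $s>1/2$ and $C\sum_{t\ne0}|t|^{-2s}\le1$. Then $D_{\mathcal F}(g,\tilde g)=\Delta_{\mathcal F}(g,\tilde g)$ for every $g$.*

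*(d) Let $\mathcal F=\mathcal W(s,C)$ and let $g\neq\tilde g$ be arbitrary. Put $g_\sigma=\sigma^{-1}g(\cdot/\sigma)$, and define $\tilde g_\sigma$ likewise. As $\sigma\to0$,*
$$\frac{D_{\mathcal F}(g_\sigma,\tilde g_\sigma)}{\Delta_{\mathcal F}(g_\sigma,\tilde g_\sigma)}\to1,\qquad\sigma^{-2s}\Delta_{\mathcal F}(g_\sigma,\tilde g_\sigma)\to C\Lambda\in(0,\infty].$$
*Here $\Lambda$ is the infimum of $\lambda_1+\lambda_2$ over all $\lambda_1,\lambda_2\ge0$ with*
$$|\psi_g(t)-\psi_{\tilde g}(t)|^2\le|t|^{2s}\big(\lambda_1|\psi_{\tilde g}(t)|^2+\lambda_2|\psi_g(t)|^2\big)\quad\text{for all }t,\tag{2.6}$$
*and $\inf\emptyset=\infty$.*

In case (c), under (2.2), one consistent estimator therefore has the smallest limiting maximal MISE under every error density. In case (d) the same is true for each $g$ up to a factor tending to one, where first $n\to\infty$ and then $\sigma\to0$.

## 3 Distance $\Delta_{\mathcal F}$

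Meister (2004) observed that $d_{\mathcal F}$ can be infinite, is not symmetric, and is not continuous with respect to $L_1$-convergence. Under (2.2), $\Delta_{\mathcal F}$ has none of these defects. Let $\mathcal G$ be the set of densities whose transform is nonzero almost everywhere.

**Lemma 3** *(a) We have $\Delta_{\mathcal F}(g,\tilde g)\le d_{\mathcal F}(g,\tilde g)$. For $g\in\mathcal G$, also $\Delta_{\mathcal F}(g,\tilde g)=\Delta_{\mathcal F}(\tilde g,g)\le d_{\mathcal F}(\tilde g,g)$.*

*(b) We have $N(\chi)\le\Delta_{\mathcal F}(g,\tilde g)\le2N(\chi)$.*

*(c) $\Delta_{\mathcal F}^{1/2}$ satisfies the triangle inequality on $\mathcal G$.*

*(d) Assume (2.2). Then $\Delta_{\mathcal F}\le4N(1)<\infty$, and $\Delta_{\mathcal F}(g_k,\tilde g)\to0$ whenever $g_k\to\tilde g$ weakly.*

We note three implications, all under (2.2).

- If $\mathcal F$ contains a member of $\mathcal G$, then $N(\chi)>0$ for $g\ne\tilde g$. Hence $\Delta_{\mathcal F}^{1/2}$ is a metric on $\mathcal G$.
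- If $|\psi_g|\ge|\psi_{\tilde g}|$, then $N(\chi)=d_{\mathcal F}(\tilde g,g)$, and so $\Delta_{\mathcal F}(g,\tilde g)=d_{\mathcal F}(\tilde g,g)$. The correction turns the larger side of Meister's inequality (3.2) into the smaller one.
- If the true error density $g_n$ converges weakly to $\tilde g$, however slowly, then $R_n(\hat f_n^*,g_n)\to0$.

## 4 Selection of the estimator

If $|L_n|\le1$, the proof of theorem 1(a) and (b) allows $\mathcal K$ to be replaced by any larger set that is convex, solid and closed under almost everywhere limits. The replacement is made both in (2.3) and in the definition of $\Delta_{\mathcal F}$. Two sets give explicit estimators.

- For $\mathcal K=\{0\le a\le\zeta^2\}$, problem (2.3) is solved pointwise:
$$m_{U_n}=\min(1,\zeta^2/|U_n|^2).\tag{4.1}$$
A value of $U_n(t)$ outside the circle of radius $\zeta(t)$ is thus inverted in that circle. For $\mathcal E(s,b)$ with $s>1$, this is the exact set $\mathcal K$, with $\zeta=(1+b|t|)^{-s}$.

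- For $\mathcal W(s,C)$ we may use $\{a\ge0:\int|t|^{2s}a\,d\mu\le C\}$. Minimizing the Lagrangian $(1-m)^2+2\eta|t|^{2s}m$ pointwise gives
$$m_{U_n}(t)=(1-\eta|t|^{2s})_+,\tag{4.2}$$
where $\eta\ge0$ is the smallest number with $\int|t|^{2s}(1-\eta|t|^{2s})_+|U_n|^2d\mu\le C$. The bound (6.4) below holds for this larger set. So (4.2) retains the optimality in theorem 2(d) whenever $\Lambda<\infty$.

We now return to the examples of Meister (2004), assuming (2.2).

**(a) Laplace and normal errors.** Let $\psi_{g_L}(t)=(1+t^2)^{-1}$ and $\psi_{g_N}(t)=e^{-t^2/2}$. Let $\mathcal F$ consist of all densities with $|\psi_f|\le\max(\psi_{g_L},\psi_{g_N})$. If $g_N$ is used while $g_L$ is true, the maximal MISE of the linear estimator tends to infinity.

The identity $g_N*g_L=g_L*g_N$ gives $D_{\mathcal F}\ge\|g_L-g_N\|^2$, and (6.3) below gives $\Delta_{\mathcal F}\le\|g_L-g_N\|^2$. Whichever of the two densities is mistaken for the other, the corrected estimator therefore has the optimal limit
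$$\|g_L-g_N\|^2\approx0.0089 .$$

More generally, take two normal, Laplace or Cauchy densities with arbitrary locations and scales. Then $\rho(t)=e^{i\kappa t+\ell(t)}$, where $\kappa\in\mathbb R$, $\ell$ is real and even, and $\ell'$ is rational on $(0,\infty)$. Either $\ell'$ and $\ell''$ are bounded there, or $|\ell|$ grows quadratically. Hence $M_1=e^{-\ell_+}$ and $M_2=e^{i\kappa t-\ell_-}$ have finitely many corners, with bounded first and second derivatives elsewhere. The pair is regular, and theorem 2(b) applies.

**(b) Normal errors with wrong parameters.** Let $\mathcal F=\mathcal W(s,C)$. Of any two normal laws, one is a convolution factor of the other. By theorem 2(a), $\hat f_n^*$ has the optimal limit for all true means and variances at once. If the means agree and the variances differ by $v>0$, in either direction, this limit is
$$N\big((1-e^{-vt^2/2})^2\big).$$
For $s\le2$ it is at most $C(v/2)^s$. The linear estimator has an infinite limit if the variance is overstated.

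Orthogonal projection onto the Sobolev ellipsoid does not achieve this. Take the sinc kernel, an overstated variance and a Cauchy density $f\in\mathcal F$. The projection is $U_n/(1+\eta_n|t|^{2s})$ for some $\eta_n\ge0$. On bounded intervals $U_n\to\rho\psi_f$ in $L_2$ in probability, while
$$\int|t|^{2s}|\rho\psi_f|^2(1+\eta|t|^{2s})^{-2}d\mu=\infty\quad\text{for every }\eta\ge0 .$$
Hence $\eta_n\to\infty$ in probability. The squared norm of the projection outside $[-\tau,\tau]$ is at most $C\tau^{-2s}$. So the projection tends to the zero function, however small $v$ is.

The last theorem explains two restrictions in our results: the estimator uses the size of $\mathcal F$, and theorem 2 does not cover all fixed pairs on the line.

**Theorem 3** *Let $\mathcal F=\mathcal W(s,C)$.*

*(a) Let $\tilde g=g*\nu$, where $\nu$ is a probability measure with $\int(1+|t|^{2s})|\psi_\nu|^2d\mu<\infty$. If $E_{k,\tilde g}\|T_n-k\|^2\to0$ for every $k\in\bigcup_{C'>0}\mathcal W(s,C')$, then $R_n(T_n,g)\to\infty$.*

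*(b) Let $\tilde g$ be the standard Cauchy density. There is no sequence $(T_n)$ with a constant $K<\infty$ such that $\limsup_nR_n(T_n,g)\le K\,D_{\mathcal F}(g,\tilde g)$ for all $g\in\mathcal G$.*

## 5 Consequences

The results suggest the following rules when the error density is in doubt.

- If a class $\mathcal F$ containing $f$ is known, the correction (2.5) should be applied. It cannot increase the loss, and under (2.2) it keeps the limiting maximal MISE bounded over all error densities.
- For normal errors and a known Sobolev ball, overstating and understating the variance by the same amount have the same limiting cost after correction.
- The radius of the ball is essential. If an estimator is consistent for all radii, then its maximal MISE diverges on every ball when a normal variance is overstated.

## 6 Proofs

**Proof of lemma 1:**
Let $\mathcal M_u$ be the set of all $mu$ with $m$ feasible in (2.3). It is convex and contains $0$. It is closed in $L_2$, as one sees by passing to almost everywhere convergent subsequences. So it has a unique point nearest to $u$. Write $m=m_u$.

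For $j\in\mathbb N$ put $r=\min(j,|\theta|^2/|u|^2)$ on $\{u\ne0\}$ and $r=0$ elsewhere. For $0<\epsilon<1$ let $m_\epsilon=(1-\epsilon)m+\epsilon r$. By convexity and solidity of $\mathcal K$, the function $\min(1,m_\epsilon)$ is feasible. Therefore
$$\int(1-m)^2|u|^2d\mu\le\int(1-\min(1,m_\epsilon))^2|u|^2d\mu\le\int(1-m_\epsilon)^2|u|^2d\mu .$$
Differentiating at $\epsilon=0$ gives $\int(1-m)(r-m)|u|^2d\mu\le0$. Let $j\to\infty$. Since $m=1$ on $\{u=0\}$, monotone convergence yields
$$\int(1-m)\big(|\theta|^2-m|u|^2\big)d\mu\le0.\tag{6.1}$$
Now (2.4) follows from (6.1) and the identity
$$|mu-\theta|^2=m|u-\theta|^2+(1-m)\big(|\theta|^2-m|u|^2\big).$$

For continuity, let $u_k\to u$ in $L_2$. By the subsequence principle we may assume convergence almost everywhere. Write $m_k=m_{u_k}$, read quotients with denominator zero as $\infty$, and put
$$m_k'=m\min(1,|u|^2/|u_k|^2),\qquad m_k''=m_k\min(1,|u_k|^2/|u|^2).$$
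Then $m_k'$ is feasible for $u_k$, and $m_k''$ is feasible for $u$. By dominated convergence, $\|m_k'u_k-mu\|\to0$ and $\|m_k''u-m_ku_k\|\to0$. Hence
$$\limsup_k\|u-m_k''u\|=\limsup_k\|u_k-m_ku_k\|\le\lim_k\|u_k-m_k'u_k\|=\|u-mu\|.$$
So $(m_k''u)$ is a minimizing sequence in the convex set $\mathcal M_u$. By the parallelogram law it converges to $mu$, and then so does $(m_ku_k)$. ∎

**Proof of lemma 2:**
Put $z=q-\rho p$; we may assume $\|z\|<\infty$. Fix $\gamma>0$ and define
$$a=\frac{|p|^2+\gamma|q|^2}{1+\gamma}\in\mathcal K,\qquad p_0=\min\Big(|p|,\frac{\sqrt a}{|\rho|}\Big),\qquad q_0=\rho p_0,$$
with $p_0=|p|$ where $\rho=0$. Since $p_0^2\le|p|^2$ and $|q_0|^2\le a$, the pair $(p_0,q_0)$ is admissible. We claim that, pointwise,
$$|q-p|^2\le(1+\gamma^{-1})|q_0-p_0|^2+(1+\gamma)|z|^2.\tag{6.2}$$

Where $p_0=|p|$, this follows from $q-p=(\rho-1)p+z$.

Elsewhere $\rho\neq0$ and $p_0^2=a/|\rho|^2$. With $\kappa=|\rho-1|^2/|\rho|^2$, the first term on the right of (6.2) equals $\kappa(|q|^2+|p|^2/\gamma)$. The right side minus the left side is then the Hermitian form
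$$A_1|q|^2+A_2|p|^2+2\operatorname{Re}(A_3\,p\bar q),$$
where
$$A_1=\kappa+\gamma,\qquad A_2=\kappa/\gamma+(1+\gamma)|\rho|^2-1,\qquad A_3=1-(1+\gamma)\rho .$$
We have $A_1>0$ and
$$A_1A_2=\frac{\kappa^2}\gamma+(1+\gamma)|\rho-1|^2+\gamma(1+\gamma)|\rho|^2-\gamma=\frac{\kappa^2}\gamma+|A_3|^2 .$$
So the form is nonnegative, which proves (6.2).

Integration gives $\|q-p\|^2\le(1+\gamma^{-1})\Delta_{\mathcal F}(g,\tilde g)+(1+\gamma)\|z\|^2$. Take the infimum over $\gamma$. ∎

**Proof of theorem 1:**
(a) Apply (2.4) with $\theta=\psi_f$ and use $m_u\le1$.

(b) Fix $f\in\mathcal F$ and write $m=m_{U_n}$. We have $U_n=L_n\rho\psi_f+Z$, where
$$E_{f,g}\|Z\|^2=\frac1n\int\Big|\frac{L_n}{\psi_{\tilde g}}\Big|^2\big(1-|\psi_f\psi_g|^2\big)d\mu\le V_n .$$
Put
$$c=1/\max(1,|L_n|),\qquad p=c\sqrt m\,L_n\psi_f,\qquad q=c\sqrt m\,U_n .$$
Then $|p|^2\le|\psi_f|^2$ and $|q|^2\le m|U_n|^2$, so both belong to $\mathcal K$. Moreover $q-\rho p=c\sqrt m\,Z$. Lemma 2 gives
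$$\|q-p\|\le\Delta_{\mathcal F}(g,\tilde g)^{1/2}+\|Z\|.$$
Next, decompose
$$\sqrt m\,(U_n-\psi_f)=(q-p)+(1-c)\sqrt m\,U_n+\sqrt m\,(cL_n-1)\psi_f .$$
Since $0\le1-c\le|1-L_n|$ and $m|U_n|^2\in\mathcal K$, the second term has norm at most $B_n^{1/2}$. It vanishes if $|L_n|\le1$. Since $cL_n$ is the projection of $L_n$ onto the unit disc, $|cL_n-1|\le|L_n-1|$. So the third term also has norm at most $B_n^{1/2}$. By (2.4),
$$\|\hat f_n^*-f\|\le\Delta_{\mathcal F}(g,\tilde g)^{1/2}+2B_n^{1/2}+\|Z\|,$$
and Minkowski's inequality proves (b).

(c) If $f*g=\tilde f*\tilde g$, the sample has the same law under $(f,g)$ and $(\tilde f,\tilde g)$. Hence
$$\|f-\tilde f\|\le\big(E_{f,g}\|T_n-f\|^2\big)^{1/2}+\big(E_{\tilde f,\tilde g}\|T_n-\tilde f\|^2\big)^{1/2}.$$
This argument applies to any two error densities.

(d) Since $\Delta_{\mathcal F}(\tilde g,\tilde g)=0$, part (b) gives consistency. The remaining assertions follow from (b) and (c). ∎

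**Proof of lemma 3:**
(a) An admissible pair has $q=\rho p$, so $\|p-q\|^2=\int|\rho-1|^2|p|^2d\mu\le N(|\rho-1|^2)$. Symmetry is immediate from the definition.

(b) For $f\in\mathcal F$ the pair $(M_1\psi_f,M_2\psi_f)$ is admissible, which gives the lower bound. Every admissible pair satisfies
$$|p-q|^2=\chi\max(|p|^2,|q|^2)\le\chi\,(|p|^2+|q|^2),\tag{6.3}$$
which gives the upper bound.

(c) Let $g_1,g_2,g_3\in\mathcal G$ and let $(p_1,p_2)$ be admissible for $(g_1,g_2)$. Put
$$w=p_1\psi_{g_1}/\psi_{g_3}=p_2\psi_{g_2}/\psi_{g_3},\qquad A=\{|t|\le j,\ |w(t)|\le j\},$$
and let $u=w1_A$, $\theta_i=p_i1_A$. The pair $(\sqrt{m_u}\,\theta_i,\sqrt{m_u}\,u)$ is admissible for $(g_i,g_3)$. By (2.4), $\|m_uu-\theta_i\|^2\le\Delta_{\mathcal F}(g_i,g_3)$ for $i=1,2$. Consequently
$$\|(p_1-p_2)1_A\|\le\Delta_{\mathcal F}(g_1,g_3)^{1/2}+\Delta_{\mathcal F}(g_2,g_3)^{1/2}.$$
Let $j\to\infty$ and take the supremum over $(p_1,p_2)$.

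(d) We have $L_n\in L_2$, and $N(1_A)^{1/2}\le B_n^{1/2}+\|L_n1_A\|$ for every measurable $A$. Thus $N(1)<\infty$, and $N(1_{\{|t|>\tau\}})\to0$ as $\tau\to\infty$. The first claim follows from $\|p\|^2,\|q\|^2\le N(1)$.

The functions $\chi_k$ belonging to $(g_k,\tilde g)$ are bounded by $4$ and tend to zero almost everywhere. Moreover
$$N(\chi_k)\le\int_{-\tau}^\tau\chi_k\,d\mu+4N(1_{\{|t|>\tau\}}).$$
So $N(\chi_k)\to0$, and (b) gives the second claim. ∎

Theorems 2 and 3 require a criterion for positivity. We write $|P''|(\mathbb R)$ for the total variation of the distributional derivative $P''$.

**Lemma 4** *Let $f_0$ be a density with $f_0(x)\ge c_0b/(b^2+x^2)$, where $b,c_0>0$. Let $P$ be continuous and integrable, with $P(-t)=\overline{P(t)}$, $P(0)=0$ and*
$$b\int|P|\,dt+b^{-1}|P''|(\mathbb R)\le2\pi c_0 .$$
*Then $\psi_{f_0}+P$ is the Fourier transform of a density.*

**Proof of lemma 4:**
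The function $y(x)=\int e^{-itx}P\,d\mu$ is real, and $2\pi x^2y(x)=-\int e^{-itx}P''(dt)$. Hence $(b^2+x^2)|y(x)|\le c_0b$, so $|y|\le f_0$. Fourier inversion gives $\psi_y=P$, and in particular $\int y=0$. So $f_0+y$ is the required density. ∎

**Proof of theorem 2:**
(a) Let $\tilde g=g*\nu$. Then $\psi_g\ne0$ almost everywhere, and every admissible pair has $p=q\psi_\nu$. Thus
$$\Delta_{\mathcal F}(g,\tilde g)\le N(|1-\psi_\nu|^2)=\sup_{f\in\mathcal F}\|f-f*\nu\|^2 .$$
Since $f*\nu\in\mathcal F$ and $(f*\nu)*g=f*\tilde g$, the right side is at most $D_{\mathcal F}(g,\tilde g)$. If $g=\tilde g*\nu$, use $q=p\psi_\nu$ and $f*g=(f*\nu)*\tilde g$ instead.

(b) Let $b\ge1$. The function
$$\zeta(t)=(1+b|t|)^{-s}=\frac1{\Gamma(s)}\int_0^\infty e^{-by|t|}\,y^{s-1}e^{-y}\,dy$$
is the transform of a mixture $f_0$ of Cauchy densities. Restricting the mixture to $1\le y\le2$ shows that $f_0(x)\ge c_0b/(b^2+x^2)$, with $c_0>0$ depending only on $s$. As $f_0\in\mathcal F$, we have $\mathcal K=\{0\le a\le\zeta^2\}$. By (6.3),
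$$\Delta_{\mathcal F}(g,\tilde g)\le\int\zeta^2\chi\,d\mu .$$

Let $M$ be $M_1$ or $M_2$. It is continuous, with $|M|\le1$, $M(0)=1$ and $M(-t)=\overline{M(t)}$. Its derivative is bounded, since $|M'|\le2+|M''|([x,x+1])$ almost everywhere on $[x,x+1]$. Put $P=\zeta(M-1)$. As $b\to\infty$, dominated convergence gives
$$b\int|P|\,dt=\int(1+|y|)^{-s}|M(y/b)-1|\,dy\to0 .$$
Furthermore $P''=(M-1)\zeta''+2\zeta'M'+\zeta M''$, and the factor $M-1$ removes the atom of $\zeta''$ at zero. Therefore
$$\frac{|P''|(\mathbb R)}b\le s(s+1)\int\frac{|M(y/b)-1|}{(1+|y|)^{s+2}}\,dy+\frac{4\|M'\|_\infty}b+\frac1b\int\frac{|M''|(dt)}{(1+|t|)^s}\to0 .$$
The last integral is finite by regularity and $s>1$.

By lemma 4, for large $b$ there are densities $f,\tilde f$ with transforms $\zeta M_1$ and $\zeta M_2$. They lie in $\mathcal F$, satisfy $f*g=\tilde f*\tilde g$, and have $\|f-\tilde f\|^2=\int\zeta^2\chi\,d\mu$.

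(c) Suppose that $\theta(0)=1$, $\theta(-t)=\overline{\theta(t)}$ and $\sum|t|^{2s}|\theta(t)|^2\le C$. The Cauchy–Schwarz inequality gives $\sum_{t\ne0}|\theta(t)|\le1$. So $\theta$ is the transform of a nonnegative function, which belongs to $\mathcal F$.

Let $(p,q)$ be admissible. Put $\theta(0)=1$ and
$$\theta(t)=\big((|p(t)|^2+|p(-t)|^2)/2\big)^{1/2},\qquad t\ne0 .$$
Since $|\rho|$ is even,
$$\sum|t|^{2s}\theta^2=\sum|t|^{2s}|p|^2\le C,\qquad\sum|t|^{2s}|\rho\theta|^2=\sum|t|^{2s}|q|^2\le C .$$
Thus $\theta=\psi_f$ and $\rho\theta=\psi_{\tilde f}$ for some $f,\tilde f\in\mathcal F$, and $f*g=\tilde f*\tilde g$. Since $|1-\rho|$ is even and vanishes at zero, $\|f-\tilde f\|=\|p-q\|$.

(d) Write $D_\sigma$ and $\Delta_\sigma$ for the two distances, and put
$$\alpha(t)=|t|^{2s}|\psi_{\tilde g}(t)|^2,\qquad\beta(t)=|t|^{2s}|\psi_g(t)|^2,\qquad\delta(t)=|\psi_g(t)-\psi_{\tilde g}(t)|^2 .$$
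These functions are even and continuous. As $\delta\not\equiv0$, we have $\Lambda>0$.

*Upper bound.* If (2.6) holds and $(p,q)$ is admissible for $(g_\sigma,\tilde g_\sigma)$, then $|p-q|^2\le|\sigma t|^{2s}(\lambda_1|p|^2+\lambda_2|q|^2)$. Hence
$$\Delta_\sigma\le C\Lambda\sigma^{2s}\quad\text{for all }\sigma>0.\tag{6.4}$$

*Duality.* For $x,y>0$ let $\Phi(x,y)$ be the supremum of $\sum c_j\delta(t_j)$ over finite families of distinct $t_j>0$ and weights $c_j\ge0$ with
$$\sum c_j\alpha(t_j)\le x,\qquad\sum c_j\beta(t_j)\le y .$$
The function $\Phi$ is concave, nondecreasing and positively homogeneous. We claim that $\Lambda\le\Phi(1,1)$.

We may assume $\Phi(1,1)<\infty$. Then $\Phi$ is finite and has a supergradient $(\lambda_1,\lambda_2)$ at $(1,1)$, with $\lambda_1,\lambda_2\ge0$ by monotonicity. Homogeneity gives $\lambda_1+\lambda_2=\Phi(1,1)$ and $\Phi(x,y)\le\lambda_1x+\lambda_2y$. Letting $(x,y)$ decrease to $(\alpha(t),\beta(t))$ yields (2.6), which proves the claim.

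*Lower bound.* Fix a family $(c_j,t_j)$ that is feasible for $x=y=1$, and fix $0<\epsilon<C$. Let $k_0$ be the density with $\psi_{k_0}(t)=(1-\ell|t|)_+$, where $\ell$ is so large that $\int|t|^{2s}|\psi_{k_0}|^2d\mu<\epsilon$. Define $a_j\ge0$ by $2a_j^2\|k_0\|^2=(C-\epsilon)c_j$, and put
$$k(x)=k_0(x)\Big(1+2\sigma^s\sum_ja_j\cos(t_jx/\sigma)\Big).$$
Its transform is the sum of $\psi_{k_0}$ and the translates $\sigma^sa_j\psi_{k_0}(\cdot\pm t_j/\sigma)$. For small $\sigma$ these terms have disjoint supports and $k\ge0$, so $k$ is a density.

The densities $f=k*\tilde g_\sigma$ and $\tilde f=k*g_\sigma$ satisfy $f*g_\sigma=\tilde f*\tilde g_\sigma$. As $\sigma\to0$,
$$\int|t|^{2s}|\psi_f|^2d\mu\to\int|t|^{2s}|\psi_{k_0}|^2d\mu+(C-\epsilon)\sum c_j\alpha(t_j)<C .$$
The same holds for $\tilde f$ with $\beta$ in place of $\alpha$. So $f,\tilde f\in\mathcal F$ for small $\sigma$. The translates alone contribute
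$$\liminf_{\sigma\to0}\sigma^{-2s}\|f-\tilde f\|^2\ge(C-\epsilon)\sum c_j\delta(t_j).$$
It follows that $\liminf\sigma^{-2s}D_\sigma\ge C\Phi(1,1)\ge C\Lambda$. Together with (6.4), this proves (d) when $\Lambda<\infty$.

*The case $\Lambda=\infty$.* Now $\sigma^{-2s}D_\sigma\to\infty$, and only the ratio remains to be considered. Given $0<\epsilon<1$, choose $\tau>0$ with $|\psi_{\tilde g}|^2\ge1-\epsilon$ on $[-\tau,\tau]$. For an admissible pair, split $\|p-q\|^2$ at $|t|=\tau/\sigma$. This gives
$$\Delta_\sigma\le\frac{N(\delta(\sigma\,\cdot))}{1-\epsilon}+4C(\sigma/\tau)^{2s}.$$
Since $\mathcal F$ is closed under convolution with probability measures,
$$N(\delta(\sigma\,\cdot))=\sup_{k\in\mathcal F}\|k*\tilde g_\sigma-k*g_\sigma\|^2\le D_\sigma .$$
Hence $\limsup\Delta_\sigma/D_\sigma\le(1-\epsilon)^{-1}$. Let $\epsilon\to0$. ∎

**Proof of theorem 3:**
(a) Let $J=\int(1+|t|^{2s})|\psi_\nu|^2d\mu$. Choose $k_0\in\mathcal W(s,C/4)$ and $0<\epsilon<1$ with $\epsilon^2J\le C/4$. For a normal density $k_1$ put
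$$k=(1-\epsilon)k_0+\epsilon k_1,\qquad f=k*\nu .$$
Then $f\in\mathcal W(s,C)$, $\|f\|^2\le J$ and $f*g=k*\tilde g$. The density $k$ lies in some $\mathcal W(s,C')$, so $E_{f,g}\|T_n-k\|^2\to0$. Consequently
$$\liminf_nR_n(T_n,g)^{1/2}\ge\|k-f\|\ge\epsilon\|k_1\|-J^{1/2}.$$
The right side tends to infinity as the variance of $k_1$ tends to zero.

(b) Below, $c_1,c_2,\dots$ are positive constants depending at most on $s$ and $C$. Let $\tau>1$ be large and $I=[\tau,\tau+1]$. Let $h$ be the odd function which equals $(t-\tau)(\tau+1-t)$ on $I$ and vanishes on $[0,\infty)\setminus I$. Put $\omega_1=e^{\tau/3}$ and $\omega_2=\omega_1+1$.

The functions $P_j(t)=e^{-|t|}(e^{i\omega_jh(t)}-1)$ satisfy
$$\int|P_j|\,dt+|P_j''|(\mathbb R)\le c_1\omega_j^2e^{-\tau}\to0\qquad(\tau\to\infty).$$
By lemma 4, for large $\tau$ there are $g_1,g_2\in\mathcal G$ with $\psi_{g_j}(t)=e^{-|t|+i\omega_jh(t)}$.

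We first bound $D_{\mathcal F}(g_j,\tilde g)$ from above. Van der Corput's lemma states that $|\int_Ie^{iH(t)}dt|\le8\lambda^{-1/2}$ if $H$ is real and smooth with $|H''|\ge\lambda>0$ on $I$ (Stein (1993), chapter VIII, section 1.2). If $f*g_j=\tilde f*\tilde g$, then $\psi_{\tilde f}=e^{i\omega_jh}\psi_f$. Since $\psi_{\tilde f}\overline{\psi_f}$ is a characteristic function,
$$\int_I|\psi_f|^2dt=\int_Ie^{-i\omega_jh}\,\psi_{\tilde f}\overline{\psi_f}\,dt\le\sup_x\Big|\int_Ie^{i(tx-\omega_jh(t))}dt\Big|\le8(2\omega_j)^{-1/2}.$$
The two transforms agree outside $I\cup(-I)$, and $|\psi_f-\psi_{\tilde f}|\le2|\psi_f|$. Therefore
$$D_{\mathcal F}(g_j,\tilde g)\le c_2e^{-\tau/6},\qquad j=1,2.\tag{6.5}$$

Next we bound $D_{\mathcal F}(g_1,g_2)$ from below. Fix $\ell\ge1$ so large that the density $f_0$ with transform $(1-\ell|t|)_+^2$ lies in $\mathcal W(s,C/4)$. Explicitly,
$$f_0(x)=\frac{2(y-\sin y)}{\pi\ell y^3},\qquad y=x/\ell,$$
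so $f_0(x)\ge c_3/(1+x^2)$. Put $\epsilon=c_4\tau^{-s}$. If $c_4$ is small enough, lemma 4 shows that
$$\psi_{f_0}+\epsilon|h|e^{ih}\qquad\text{and}\qquad\psi_{f_0}+\epsilon|h|$$
are transforms of densities $f_1$ and $f_2$. Both lie in $\mathcal F$ for small $c_4$, since each perturbation adds at most $\epsilon^2(2\tau)^{2s}$ to the Sobolev integral.

Because $h$ vanishes on the support of $\psi_{f_0}$, we have $f_1*g_1=f_2*g_2$. Also $\|f_1-f_2\|=c_5\tau^{-s}$. If $(T_n)$ and $K$ existed, theorem 1(c) for the pair $(g_1,g_2)$ and (6.5) would give
$$c_5\tau^{-s}\le2(Kc_2)^{1/2}e^{-\tau/12}.$$
This is false for large $\tau$. ∎
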